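# Honest Inference in Panel Experiments with Population Interference and Unknown Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Under population interference, few units receive a given exposure in any one period. Han, Bojinov and Basse proposed borrowing from earlier periods when potential outcomes move by at most $\epsilon$ per period, with $\epsilon$ estimated from the data. We ask how short a confidence interval for the current effect can be if it must remain valid whatever $\epsilon$ is. We consider bounded outcomes, no carryover, temporally independent assignments and a common exposure probability $\pi$. We prove a lower bound that holds for every interference structure, and construct a finite-sample valid interval that does not use $\epsilon$. For a class of experiments that includes Bernoulli designs on households and on regular networks without short cycles, we determine the optimal length up to constants for every population size, horizon, $\pi$ and $\epsilon$. Our interval attains it. In this class, with $m\ge 1/\pi$ effective units and at least $1/\pi$ periods, learning $\epsilon\ge\pi$ costs only a constant factor if $m\pi^2\ge1$, but can cost an unbounded factor as $m\pi^2\to0$. With $T$ periods and $m\pi^3T^2\le1$, no valid interval improves on the single-period rate, even when the outcomes are constant in time.

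## 1 Introduction

When a unit's outcome depends on its neighbors' treatments, causal effects are usually defined through exposure mappings and estimated by Horvitz–Thompson weighting (Aronow and Samii, 2017). The exposures of interest can be rare. Under a fair Bernoulli design, a unit with $\delta$ neighbors has its whole neighborhood treated with probability $2^{-\delta-1}$. Recent work studies minimax estimation in single-period network experiments (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). Work on switchback designs treats effects averaged over time (Jia, Kallus and Yu, 2023).

Han, Bojinov and Basse (2021), henceforth HBB, use a panel to improve inference for the effect at a single time. They assume that each potential outcome changes by at most $\epsilon$ between periods, and average the current estimate with earlier ones. Since $\epsilon$ is unknown, they estimate it from units that receive the same exposure twice in a row. They assess the resulting intervals by simulation and leave the theory open.

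Two literatures suggest opposite answers. In nonparametric regression, an interval that is valid over a large class cannot become much shorter on a smooth subclass (Low, 1997; Cai and Low, 2004). In particular, a Lipschitz constant cannot usefully be chosen from the data (Armstrong and Kolesár, 2018). In survey sampling, by contrast, repeated observation of the same units is a standard source of precision (Patterson, 1950; Cochran, 1977). A panel experiment observes potential outcomes without noise, so a repeated exposure is an exact check on stability. Interference, however, makes such checks scarce.

We quantify this tension for experiments with bounded outcomes, no carryover, temporally independent assignments and a common exposure probability $\pi$. Call an interval *honest* if it is valid for all bounded potential outcomes. Section 3 gives a lower bound on the length of honest intervals for every interference structure. Section 4 constructs an honest interval that does not use $\epsilon$. It also shows that this interval is rate optimal for all $\epsilon$ at once, provided the dependence between exposures is comparable to that of independent groups. For example, with $m$ such groups, $T\ge1/\pi$ and $\epsilon\ge\pi$, the optimal length has order

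$$
\min\left\{1,\ \frac1{\sqrt{m\pi}},\ \frac{\epsilon\sqrt{\log(2+\pi/\epsilon^2)}}{\pi\sqrt m}+\frac{\epsilon}{m\pi^2}\right\}.
$$

The term $\epsilon/(m\pi^2)$ is the price of not knowing $\epsilon$.

Several ingredients have earlier sources. The criterion and the use of two priors come from the work of Low and of Cai and Low. Our estimator combines matched differences from survey sampling with the telescoping device of multilevel Monte Carlo (Giles, 2008). Our coverage proof counts pairs that violate a Lipschitz condition, as is done in property testing (Jha and Raskhodnikova, 2013).

Section 2 gives the setup, Section 5 works through two examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setup

### 2.1 Assignments and exposures

We follow $n$ units for $T$ periods under a known design. There is no carryover: unit $i$ has exposure $H_{i,t}=f_i(W_{1:n,t})$, and we observe $Y_{i,t}(H_{i,t})$. Fix two distinct exposures $k$ and $k'$.

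**Assumption 1.** The assignment vectors $W_{1:n,1},\dots,W_{1:n,T}$ are mutually independent, and $\mathbb P(H_{i,t}=k)=\mathbb P(H_{i,t}=k')=\pi>0$ for all $i,t$.

Note that $\pi\le1/2$. We describe dependence across units by two numbers.

- Let $d$ be the largest eigenvalue of the correlation matrix of $(\mathbf 1\{H_{i,t}=h\})_{i\le n}$, maximized over $t$ and $h\in\{k,k'\}$. It is at most one plus the maximal degree of HBB's dependency graph, and can be much smaller.
- Let $r$ be a number such that the units split into fixed groups of size $r$ whose members always receive exposure $k$ together. The choice $r=1$ is always available.

We have $r\le d$. Our upper bounds use the effective sample size $m=n/d$, and our lower bounds use $m=n/r$.

### 2.2 Potential outcomes and causal effects

Potential outcomes are fixed numbers in $[-1,1]$, and $\Theta$ is the set of all such arrays. The estimand is the temporal exposure contrast in the last period,

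$$
\tau=\frac1n\sum_{i=1}^n\{Y_{i,T}(k)-Y_{i,T}(k')\}.
$$

**Definition 1** (Weak stability; HBB). The class $\Theta_\epsilon\subseteq\Theta$ consists of the arrays with $|Y_{i,t+1}(h)-Y_{i,t}(h)|\le\epsilon$ for all $i,t,h$.

Since $\Theta_2=\Theta$, validity for unknown $\epsilon\in[0,2]$ means validity on $\Theta$.

### 2.3 Randomization-based inference

Fix $0<\alpha\le1/10$.

**Definition 2** (Honest and oracle lengths). An interval $\mathcal I$ computed from the assignments and observed outcomes is *honest* if it covers $\tau$ with probability at least $1-\alpha$ for every array in $\Theta$. Let

$$
L(\epsilon)=\inf_{\mathcal I\text{ honest}}\ \sup_{\Theta_\epsilon}\ \mathbb E|\mathcal I|.
$$

Define $L^{\rm or}(\epsilon)$ in the same way, with coverage required only on $\Theta_\epsilon$.

Both quantities are nondecreasing in $\epsilon$, and $L^{\rm or}\le L$. Put $K=\min\{T,\lfloor1/(2\pi)\rfloor\}$ and

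$$
\rho_0=\min\Big\{1,\frac1{\sqrt{m\pi}}\Big\},\qquad
\rho_1=\sqrt{\frac{(1-\pi)^T}{m\pi K}},
$$

$$
\rho_2(\epsilon)=\frac{\epsilon}{\pi\sqrt m}\sqrt{\log\big(2+\min\{K,\pi/\epsilon^2\}\big)},\qquad
\rho_3(\epsilon)=\frac{\epsilon+1/K}{m\pi^2},
$$

with $\rho_2(0)=0$. Finally, let

$$
\rho(\epsilon)=\min\{\rho_0,\ \rho_1+\rho_2(\epsilon)+\rho_3(\epsilon)\}.
$$

All of these are nondecreasing in $\epsilon$. Here $\rho_0$ is the single-period rate. The term $\rho_1$ accounts for units that are never exposed, and $\rho_2$ for drift since a unit's last exposure. The term $\rho_3$ accounts for instability that the data fail to reveal. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha$.

## 3 Limits of inference under unknown stability

Our first result places no restriction on the interference structure or on dependence across units.

**Theorem 1.** *Under Assumption 1, with $m=n/r$, for every $\epsilon\in[0,2]$,*

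$$
L(\epsilon)\ \ge\ c\,\min\{\rho_0,\rho_3(\epsilon)\}.
$$

To see the obstruction, give each group a stable path with a random sign. Then overwrite the last outcome of a random fraction $q$ of the groups by $+1$. This moves the effect by about $q$.

The change can be noticed in two ways. It biases the last period's observations, which is visible only when $q$ is of order $(m\pi)^{-1/2}$ or more. It may also be caught by comparing a group's last outcome with one seen in the preceding $\min\{T,1/\epsilon\}$ periods. At most $qm\pi^2\min\{T,1/\epsilon\}$ overwritten groups are expected to allow such a comparison. When neither signal is present, an honest interval must allow for the change even if it did not occur.

In particular, if $m\pi^3T^2\le1$, then $\rho_3(0)\ge(m\pi)^{-1/2}$. Every honest interval then has worst-case length of at least order $\rho_0$, even on outcomes that are constant in time.

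## 4 An interval that learns the stability parameter

### 4.1 Estimation

Fix $h\in\{k,k'\}$ and index time by the lag $s=T-t$. Write $y_i(s)=Y_{i,T-s}(h)$, and say that unit $i$ is *observed* at lag $s$ if $H_{i,T-s}=h$. Let

$$
\hat\epsilon_i=\max\left\{\frac{|y_i(a)-y_i(b)|}{|a-b|}:\ a\ne b,\ i\text{ observed at }a\text{ and }b\right\},
$$

with an empty maximum equal to zero. Let $\hat\epsilon$ be the largest of these values over all units and both exposures. This extends Algorithm 1 of HBB from consecutive repeats to all repeats. On $\Theta_\epsilon$ we always have $\hat\epsilon\le\epsilon$.

Divide the lags into windows $I_j=\{2^j-1,\dots,2^{j+1}-2\}$. Let $J_*$ be the largest $J$ with $2^{J+1}-1\le K$. For $j\le J_*$, define:

- $B_{ij}$, the indicator that unit $i$ is observed in $I_j$, which has mean $q_j=1-(1-\pi)^{2^j}$;
- $A_{ij}$, the average of its observed values in $I_j$;
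- $X_{ij}$, its observed value at the smallest lag beyond $I_j$.

The last two are set to zero if there is no such observation. Put

$$
U_{ij}=\frac{B_{ij}B_{i,j+1}(A_{ij}-A_{i,j+1})}{q_jq_{j+1}},\qquad
V_{iJ}=X_{iJ}+\frac{B_{iJ}(A_{iJ}-X_{iJ})}{q_J},
$$

and

$$
\hat\mu_J=\frac1n\sum_{i=1}^n\Big(V_{iJ}+\sum_{j<J}U_{ij}\Big).
$$

If $\mu_{ij}$ is the average of $y_i$ over $I_j$, then $\mathbb EU_{ij}=\mu_{ij}-\mu_{i,j+1}$ and $\mathbb EV_{iJ}=\mu_{iJ}$. For each fixed $J$, the estimator $\hat\mu_J$ is therefore unbiased for $\mu=n^{-1}\sum_iy_i(0)$, with no stability assumption.

Let $\hat\tau_J$ be the difference of these estimators for $k$ and $k'$. We choose the number of windows using

$$
J(\epsilon)=\min\big\{J_*,\ \lceil2\log_2^+(\pi/\epsilon^2)\rceil\big\},\qquad J(0)=J_*,
$$

where $\log_2^+x=\max\{0,\log_2x\}$.

### 4.2 Inference

Let $\hat\tau^{\rm HT}$ be the Horvitz–Thompson estimator from period $T$. With $m=n/d$, define

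$$
\hat{\mathcal I}=[-2,2]\ \cap\ \Big[\hat\tau^{\rm HT}\pm\frac{C_\alpha}{\sqrt{m\pi}}\Big]\ \cap\ \Big[\hat\tau_{J(\hat\epsilon)}\pm C_\alpha\{\rho_1+\rho_2(\hat\epsilon)+\rho_3(\hat\epsilon)\}\Big].
$$

**Theorem 2.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that $\hat{\mathcal I}$ is honest under Assumption 1. With $m=n/d$, its length is at most $C\rho(\epsilon)$ for every $\epsilon$, every array in $\Theta_\epsilon$ and every realized assignment.*

The estimate $\hat\epsilon$ may be far below the true stability parameter. Coverage holds because a large jump between two nearby times contradicts stability for many other pairs of times. Consequently, if the data are likely to look stable, the jumps that they miss have a small total effect on the estimand.

### 4.3 Optimality and the price of honesty

The bounds match whenever the two measures of dependence are comparable.

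**Theorem 3.** *Suppose Assumption 1 holds and $d\le Dr$. With $m=n/r$, for all $n,T,\pi$ and $\epsilon\in[0,2]$,*

$$
c\,\rho(\epsilon)\le L(\epsilon)\le C\rho(\epsilon),
$$

*where the constants depend only on $\alpha$ and $D$. The single interval $\hat{\mathcal I}$ attains the upper bound for every $\epsilon$.*

This tells us exactly when the past can improve on the single-period rate.

**Corollary 1.** *Consider a sequence of experiments as in Theorem 3, with $D$ fixed and $m\pi\ge1$. Then $L(\epsilon)=o\{(m\pi)^{-1/2}\}$ if and only if*

$$
m\pi\to\infty,\qquad T\to\infty,\qquad \epsilon=o(\sqrt\pi),\qquad \epsilon+1/T=o\big(\sqrt{m\pi^3}\big).
$$

For comparison, averaging the last $\ell$ Horvitz–Thompson estimates, as in HBB, has root mean squared error at most a constant times $\epsilon(\ell-1)+(m\pi\ell)^{-1/2}$. With $\epsilon$ known, this improves on the single-period rate whenever $T\to\infty$ and $\epsilon=o\{(m\pi)^{-1/2}\}$. When $m\pi^2\to0$, much of that range is unavailable to honest procedures. The next benchmark lets us measure the loss.

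**Proposition 1** (Known stability). *Suppose Assumption 1 holds.*

*(a) With $m=n/d$, we have $L^{\rm or}(\epsilon)\le C\{\rho_1+\rho_2(\epsilon)\}$.*

*(b) With $m=n/r$, if $m\pi^2\ge1$, we have $L^{\rm or}(\epsilon)\ge c\min\{\rho_0,\rho_2(\epsilon)\}$.*

**Corollary 2.** *In the setting of Theorem 3, suppose $T\ge1/\pi$ and $m\pi\ge1$, and put $\kappa=m\pi^2$. The constants below depend only on $\alpha$ and $D$.*

*(a) If $\kappa\ge1$, then $L(\epsilon)\le CL^{\rm or}(\epsilon)$ for every $\epsilon\in[\pi,2]$.*

*(b) If $\kappa\le1$, then at $\epsilon=\sqrt{m\pi^3}\ge\pi$,*

$$
L(\epsilon)\ \ge\ \frac{c}{\sqrt{\kappa\log(2+1/\kappa)}}\,L^{\rm or}(\epsilon).
$$

The quantity $\kappa$ is the expected number of groups exposed to $k$ in both of the last two periods. In this range of $\epsilon$, stability can be learned at constant cost exactly when that number stays bounded away from zero.

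## 5 Two examples

In both examples, treatments are independent fair coins. Exposures $k$ and $k'$ mean that a unit and all its neighbors are treated or untreated, respectively, so $\tau$ is the total effect.

### 5.1 Households

With $m$ households of size $r$ and no interference between them, $\pi=2^{-r}$ and $d=r$. Thus Theorem 3 applies.

This setting also shows why an allowance for unseen instability is needed. Let $Y_{i,t}(k)=1$ for $t<T$ and $Y_{i,T}(k)=1/2$, and set all other potential outcomes to zero. Suppose $T\ge2$, $m\pi\to\infty$ and $m\pi^2\to0$. With probability tending to one, no household is fully treated in both of the last two periods, and HBB's algorithm returns zero. Even with the true variances plugged in, their two-period estimator then puts weight $4/5$ on period $T$ and converges to $0.6$. Since $\tau=0.5$, the coverage of its Gaussian interval tends to zero.

### 5.2 Regular networks

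Take a $\delta$-regular network with no cycles of length three or four, so that $\pi=2^{-\delta-1}$. Two closed neighborhoods that share $j$ units have exposure correlation $(2^j-1)\pi/(1-\pi)$. Here $j=2$ for adjacent units and $j=1$ for units at distance two. Summing a row of the correlation matrix gives

$$
d\le1+\frac{\delta(\delta+2)}{2^{\delta+1}-1}\le3.
$$

Theorem 3 therefore applies with $m=n$ to every such network.

The single-period rate tends to zero as long as $\log_2n-\delta\to\infty$. The threshold in Corollary 2 occurs at half that degree, $\delta=\frac12\log_2n+O(1)$.

The loss can be large. If $\pi\asymp n^{-3/5}$, $T\asymp n^{2/5}$ and the outcomes are constant in time, an analyst who knows this can report an interval of length $O(n^{-2/5})$. Every honest interval has worst-case expected length of at least order $n^{-1/5}$ on the same class.

## 6 Conclusion

Under the conditions of Theorem 3, we have determined how much a confidence interval can gain from weak stability when the stability parameter is unknown. The answer depends on how often the design lets us check stability near the period of interest.

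Three limitations remain. First, our constants come from elementary inequalities and are not tuned for practice. Second, we have not treated unequal exposure probabilities or carryover, and our upper and lower bounds need not match when $d/r$ is large. Third, the proof of Theorem 1 uses temporal independence only to bound the probability of a repeated exposure. Designs that deliberately make repeats more likely may lower the price of honesty.

## Appendix: Proofs

We repeatedly use the following consequences of the definitions:

$$
\pi K\le\tfrac12,\qquad K\ge\min\Big\{T,\frac1{4\pi}\Big\},\qquad 2^{J_*}>\frac K4,\qquad q_j\ge\frac{\pi2^j}{2}\quad(j\le J_*).
$$

### A.1 Technical tools

The first lemma is a tensorization argument in the spirit of Witsenhausen (1975).

**Lemma 1.** *Fix $h\in\{k,k'\}$. If $F_i$ is a function of $(\mathbf 1\{H_{i,t}=h\})_{t\le T}$, then $\operatorname{Var}(\sum_iF_i)\le d\sum_i\operatorname{Var}F_i$.*

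*Proof.* Let $\chi_{it}$ be the standardized indicators and $R_t$ their correlation matrix in period $t$. Expand $F_i=\sum_{S\subseteq\{1,\dots,T\}}c_{iS}\prod_{t\in S}\chi_{it}$. By temporal independence, terms with different $S$ are orthogonal, including across units. Hence

$$
\operatorname{Var}\Big(\sum_iF_i\Big)=\sum_{S\ne\emptyset}c_S^\top R_Sc_S,
$$

where $R_S$ is the entrywise product of the $R_t$ for $t\in S$.

For any correlation matrix $R'$, the Schur product theorem gives $(dI-R_t)\circ R'\succeq0$, that is, $R_t\circ R'\preceq dI$. Thus $R_S\preceq dI$. Finally, $\sum_{S\ne\emptyset}c_{iS}^2=\operatorname{Var}F_i$. ∎

The second lemma bounds the instability that can go unnoticed.

**Lemma 2.** *Let $y:\{0,\dots,K-1\}\to[-1,1]$ and $\epsilon\ge0$. Observe each lag independently with probability $\pi$. Let $v$ be the probability that some observed pair satisfies $|y(a)-y(b)|>\epsilon|a-b|$. Then*

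$$
\sum_{j<J_*}\frac1{|I_j||I_{j+1}|}\sum_{a\in I_j,\,b\in I_{j+1}}\big(|y(a)-y(b)|-8\epsilon2^j\big)_+\ \le\ \frac{16(\epsilon+1/K)\,v}{\pi^2}.
$$

*Proof.* Join two lags by an edge if they satisfy the strict inequality in the statement. For each edge, the event that exactly its two endpoints are observed has probability $\pi^2(1-\pi)^{K-2}\ge\pi^2/2$. These events are disjoint, so there are at most $2v/\pi^2$ edges.

Take $a\in I_j$ and $b\in I_{j+1}$ with $x=|y(a)-y(b)|>8\epsilon2^j$. Put $G=\min\{K,x/(2\epsilon)\}$, with $G=K$ if $\epsilon=0$. Since $a,b<\min\{K,4\cdot2^j\}$, we have $a,b<G$. Every integer $s\in[0,G)$ therefore satisfies

$$
\epsilon(|a-s|+|b-s|)<x.
$$

By the triangle inequality, $s$ is joined to $a$ or to $b$. Hence $\deg a+\deg b\ge G$.

If $G=K$ then $x\le2=2G/K$, and otherwise $x=2\epsilon G$. In both cases,

$$
x\le2(\epsilon+1/K)(\deg a+\deg b).
$$

Average over $a,b$ and sum over $j$. Each of the disjoint windows is used at most twice, so the left side of the lemma is at most $4(\epsilon+1/K)\sum_a\deg a$. The degree sum is at most $4v/\pi^2$. ∎

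For the lower bounds, we set all potential outcomes other than those for $k$ to zero. We give the units of group $g$ a common path $y_g$, so that $\tau=m^{-1}\sum_gy_g(0)$ with $m=n/r$. Markov's inequality and $\pi K\le1/2$ give the following fact, whatever the dependence between groups.

> (∗) For any fixed set of at most $K$ lags, with probability at least $0.4$, at least $m/6$ groups are unobserved at all of them.

Write $\mathcal D$ for the assignments and observed outcomes. A prior always draws the array independently of the assignments.

**Lemma 3.** *Let $(\mathcal D,\tau,\tau')$ be random variables such that:*

1. *$(\mathcal D,\tau)$ has the law induced by a prior on $\Theta_\epsilon$;*
2. *the law of $(\mathcal D,\tau')$ is within total variation $\eta$ of that induced by a prior $\Pi'$ on $\Theta$;*
3. *$\mathbb P(\tau'-\tau\ge\Delta)\ge\beta$, where $\Delta>0$.*

*Then $L(\epsilon)\ge(\beta-\eta-2\alpha)\Delta$. If $\Pi'$ is supported on $\Theta_\epsilon$, the same bound holds for $L^{\rm or}(\epsilon)$.*

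*Proof.* A valid interval misses $\tau$ with probability at most $\alpha$, and misses $\tau'$ with probability at most $\alpha+\eta$. Its length is therefore at least $\Delta$ with probability at least $\beta-\eta-2\alpha$. Its expected length under the first prior is at most its supremum over $\Theta_\epsilon$. ∎

We use $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le2\,\mathrm{TV}$.

**Lemma 4.** *Let $\phi=(\phi_0,\dots,\phi_M)$ be functions of the lag such that $x\cdot\phi$ is $\epsilon$-Lipschitz and bounded by one whenever $\|x\|_\infty\le2$. Fix $\theta$ with $\|\theta\|_\infty\le1$. Let $u_g$ be vectors determined by the assignments such that $u_g\cdot\phi$ vanishes wherever group $g$ is observed. Suppose*

$$
\mathbb E\sum_g\|u_g-\theta\|_2^2\le10^{-3},\qquad
\mathbb P\Big(\frac1m\sum_gu_g\cdot\phi(0)\ge\Delta\Big)\ge0.4 .
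$$

*Then $L^{\rm or}(\epsilon)\ge0.15\Delta$.*

*Proof.* Let the coordinates of the vectors $\xi_g$ be independent with density $p(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. Since $\int\{(\sqrt p)'\}^2=5/2$, translating $p$ by $z$ changes it by at most $5z^2/2$ in squared Hellinger distance.

Take $y_g=\xi_g\cdot\phi$, and let $\Pi'$ be the law of the paths $(\xi_g+\theta)\cdot\phi$. Both priors are supported on $\Theta_\epsilon$. Let $\tau'$ be the estimand of the paths $(\xi_g+u_g)\cdot\phi$. These paths give the same data as the $y_g$.

Given the assignments, the squared Hellinger distance between the laws of $(\xi_g+u_g)_g$ and $(\xi_g+\theta)_g$ is at most $\frac52\sum_g\|u_g-\theta\|_2^2$. By Jensen's inequality, Lemma 3 applies with $\eta=0.05$ and $\beta=0.4$. ∎

### A.2 Proof of Theorem 1

*Step 1: an unseen change.* Compare the zero array with the array having $y_g(0)=1$ for $\min\{m,\lfloor1/(2\pi)\rfloor\}$ fixed groups and zero elsewhere. They give the same data with probability at least $1/2$. Lemma 3 with $\beta=1$ and $\eta=1/2$ yields

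$$
L(\epsilon)\ge c\min\{1,1/(m\pi)\}\ge c/m. \tag{A.1}
$$

*Step 2: a change hidden among stable paths.* Put

$$
\phi(s)=(1-\epsilon s)_+,\qquad K'=\min\{T,1/\epsilon\},\qquad
q=\frac1{800}\min\Big\{\rho_0,\frac1{m\pi^2K'}\Big\}.
$$

At most $K'$ positive lags have $\phi(s)\ne0$. We claim that $L(\epsilon)\ge cq$. By (A.1), we may assume $mq\ge960$.

Let $\xi_g$ be independent fair signs and $\zeta_g$ independent Bernoulli$(q)$ variables. The first prior takes $y_g=\xi_g\phi$. The prior $\Pi'$ is the same, except that $y_g(0)$ is replaced by $1$ when $\zeta_g=1$.

Generate $\mathcal D$ from the first prior. Define $\tau'$ by making this replacement only in groups that are unobserved at lag zero. Given the assignments, compare the law of each group's observed values and lag-zero value in this construction with their law under $\Pi'$.

- If the group is unobserved at lag zero, the laws agree.
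- If it is observed at lag zero and at another lag where $\phi\ne0$, their total variation distance is at most $q/2$. Thus $\mathrm{Hel}^2\le q$. This case has probability at most $\pi^2K'$.
- Otherwise, we are comparing a fair sign with a sign of mean $q$, so $\mathrm{Hel}^2\le q^2$. This case has probability at most $\pi$.

Groups are independent given the assignments. The expected total squared Hellinger distance is therefore at most $m\pi^2K'q+m\pi q^2\le1/400$. Condition 2 of Lemma 3 holds with $\eta=0.05$.

If $N$ groups are unobserved at lag zero, then $m(\tau'-\tau)/2$ is conditionally Binomial$(N,q/2)$. By (∗), $N\ge m/6$ with probability at least $0.4$. On that event the binomial mean is at least $mq/12\ge80$. By Chebyshev's inequality, the binomial is at least half its mean with conditional probability at least $0.95$. Thus $\mathbb P(\tau'-\tau\ge q/12)\ge0.38$, and Lemma 3 proves the claim.

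Finally, $1/K\le1/T+4\pi$ gives

$$
\rho_3(\epsilon)\le\frac2{m\pi^2K'}+\frac4{m\pi}.
$$

The claim and (A.1) together prove the theorem. ∎

### A.3 Proof of Theorem 2

Here $m=n/d$. Fix an array in $\Theta$ and an exposure $h\in\{k,k'\}$, and set $\gamma=\alpha/12$. Bars denote averages over units. For every $J\le J_*$,

$$
\hat\mu_J-\mu=(\bar V_J-\mathbb E\bar V_J)+\sum_{j<J}(\bar U_j-\mathbb E\bar U_j). \tag{A.2}
$$

*Step 1: a deterministic stability level.* Let $\epsilon_0$ be the smallest $e\ge0$ with $\sum_i\mathbb P(\hat\epsilon_i>e)\le d/\gamma$. It exists because this sum is right-continuous in $e$ and vanishes at $2$. Write $v_i=\mathbb P(\hat\epsilon_i>\epsilon_0)$.

If $\epsilon_0>0$, the number of units with $\hat\epsilon_i\ge\epsilon_0$ has mean at least $d/\gamma$. By Lemma 1, its variance is at most $d$ times its mean. Chebyshev's and Markov's inequalities now show that each of the events

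$$
\hat\epsilon\ge\epsilon_0,\qquad \#\{i:\hat\epsilon_i>\epsilon_0\}\le d/\gamma^2 \tag{A.3}
$$

has probability at least $1-\gamma$. On the first event, $J(\hat\epsilon)\le J(\epsilon_0)$.

*Step 2: clipping.* Define $U'_{ij}$ like $U_{ij}$, but with $A_{ij}-A_{i,j+1}$ clipped to $[-8\epsilon_02^j,8\epsilon_02^j]$.

Lags in $I_j$ and $I_{j+1}$ differ by less than $3\cdot2^j$. Hence $U'_{ij}=U_{ij}$ whenever $\hat\epsilon_i\le\epsilon_0$. Since $q_jq_{j+1}\ge\pi^24^j/2$, we also have

$$
|U_{ij}-U'_{ij}|\le|U_{ij}|\le6\hat\epsilon\,2^{-j}/\pi^2.
$$

On (A.3), it follows that

$$
\sum_{j<J_*}|\bar U_j-\bar U'_j|\le\frac{12\hat\epsilon}{\gamma^2m\pi^2}\le C\rho_3(\hat\epsilon). \tag{A.4}
$$

Given $B_{ij}=B_{i,j+1}=1$, a uniformly chosen observed pair from the two windows is uniform on $I_j\times I_{j+1}$. Jensen's inequality therefore bounds $|\mathbb EU_{ij}-\mathbb EU'_{ij}|$ by the $j$th summand in Lemma 2, applied to $y_i$ and $\epsilon_0$. Summing over units gives

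$$
\sum_{j<J_*}|\mathbb E\bar U_j-\mathbb E\bar U'_j|
\le\frac{16(\epsilon_0+1/K)}{n\pi^2}\sum_iv_i\le C\rho_3(\epsilon_0). \tag{A.5}
$$

*Step 3: fluctuations of the clipped terms.* We have $\mathbb E(U'_{ij})^2\le128\epsilon_0^2/\pi^2$. Lemma 1 gives $\operatorname{Var}\bar U'_j\le128\epsilon_0^2/(m\pi^2)$.

The variables $\bar U'_j$ with even $j$ are independent, as are those with odd $j$. Apply Kolmogorov's maximal inequality to each family. With probability at least $1-\gamma$,

$$
\max_{J\le J(\epsilon_0)}\Big|\sum_{j<J}(\bar U'_j-\mathbb E\bar U'_j)\Big|
\le\frac{C\epsilon_0\sqrt{J(\epsilon_0)}}{\pi\sqrt m}\le C\rho_2(\epsilon_0). \tag{A.6}
$$

*Step 4: the last window when $J<J_*$.* Since $\mathbb E(V_{iJ}\mid X_{iJ})=\mu_{iJ}$,

$$
\operatorname{Var}V_{iJ}\le q_J^{-2}\,\mathbb E\{B_{iJ}(A_{iJ}-X_{iJ})^2\}\le4/q_J. \tag{A.7}
$$

Thus $\operatorname{Var}\bar V_J\le8/(m\pi2^J)$, and $\sum_J2^{J/2}\operatorname{Var}\bar V_J\le C/(m\pi)$. By Markov's inequality, with probability at least $1-\gamma$,

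$$
|\bar V_J-\mathbb E\bar V_J|\le C2^{-J/4}/\sqrt{m\pi}\qquad\text{for all }J\le J_*.
$$

If $J=J(\hat\epsilon)<J_*$, then $2^{-J/4}\le\hat\epsilon/\sqrt\pi$. The right side is then at most $C\rho_2(\hat\epsilon)$.

*Step 5: the last window when $J=J_*$.* If $T\le1/(2\pi)$, then $K=T$ and $(1-\pi)^T\ge1/2$. In this case, (A.7) gives $\operatorname{Var}\bar V_{J_*}\le64\rho_1^2$.

Otherwise $q_{J_*}\ge1/32$. We bound the expectation in (A.7) by considering three cases.

- The event $\hat\epsilon_i>\epsilon_0$ contributes at most $4v_i$.
- The event that there is no observation beyond $I_{J_*}$ contributes at most $(1-\pi)^{T-K}\le2(1-\pi)^T$.
- In the remaining case, $B_{iJ_*}|A_{iJ_*}-X_{iJ_*}|$ is at most $\epsilon_0$ times the lag of $X_{iJ_*}$. That lag is at most $K$ plus a geometric variable with parameter $\pi$. The contribution is at most $C\epsilon_0^2/\pi^2$.

Lemma 1 and $\sum_iv_i\le d/\gamma$ give

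$$
\operatorname{Var}\bar V_{J_*}\le C\Big\{\frac1{m^2}+\frac{(1-\pi)^T}m+\frac{\epsilon_0^2}{m\pi^2}\Big\}.
$$

Note that $1/m\le\rho_3(\epsilon_0)$. For either range of $T$, with probability at least $1-\gamma$,

$$
|\bar V_{J_*}-\mathbb E\bar V_{J_*}|\le C\{\rho_1+\rho_2(\epsilon_0)+\rho_3(\epsilon_0)\}.
$$

*Step 6: conclusion.* Insert (A.4)–(A.6) and Steps 4–5 into (A.2), and use $\epsilon_0\le\hat\epsilon$. With probability at least $1-5\gamma$,

$$
|\hat\mu_{J(\hat\epsilon)}-\mu|\le C\{\rho_1+\rho_2(\hat\epsilon)+\rho_3(\hat\epsilon)\}.
$$

By Lemma 1, the Horvitz–Thompson estimator of $\mu$ has variance at most $1/(m\pi)$. Its error is at most $(\gamma m\pi)^{-1/2}$ with probability at least $1-\gamma$. A union bound over both exposures gives coverage at least $1-12\gamma=1-\alpha$.

The length is at most $C\rho(\hat\epsilon)$ by construction, and $\hat\epsilon\le\epsilon$ on $\Theta_\epsilon$. ∎

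### A.4 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1(a).* Use $\hat\tau_{J(\epsilon)}$, and repeat Steps 3–5 above with $\epsilon$ in place of both $\epsilon_0$ and $\hat\epsilon$. On $\Theta_\epsilon$, clipping has no effect and every $v_i$ is zero. The terms (A.4), (A.5) and $1/m^2$ are therefore absent. ∎

For the remaining proofs, $m=n/r$.

**Lemma 5.** *Let $0<\epsilon\le\sqrt\pi$ and $J=\lfloor\log_2\min\{K,\pi/\epsilon^2\}\rfloor$. If $m\pi^2(J+1)\ge1$, then $L^{\rm or}(\epsilon)\ge c\rho_2(\epsilon)$.*

*Proof.* Put $M=\lfloor\log_2(1/\epsilon)\rfloor$. We have $J\le M$, because $\min\{K,\pi/\epsilon^2\}\le\sqrt{K\pi}/\epsilon\le1/\epsilon$. For $0\le j\le M$, define

$$
\phi_j(s)=\frac\epsilon2\min\{2^{j-1},(2^j-s)_+\},\qquad
\theta_j=z2^{-j}\mathbf 1\{j\le J\},\qquad
z=\frac1{400\sqrt{m\pi^2(J+1)}}.
$$

The $\phi_j$ have slope $-\epsilon/2$ on the nonoverlapping intervals $[2^{j-1},2^j]$, are flat elsewhere, and vanish beyond $2^M\le1/\epsilon$. They therefore meet the condition of Lemma 4. Also, $\theta_j\phi_j(0)=z\epsilon/4$ for $j\le J$.

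Let $\lambda(s)$ be the least $j\ge0$ with $s<2^j$. Then $\phi_j(s)=0$ for $j<\lambda(s)$, and $\phi_j(s)=\phi_j(0)$ for $j>\lambda(s)$.

Fix a group, and let $s_1<s_2$ be its two smallest observed lags, taken to be infinite if absent. Put $a=\lambda(s_1)$ and $b=\min\{\lambda(s_2),M+1\}$. We choose a vector $w$ such that $w\cdot\phi=\theta\cdot\phi$ at all its observed lags.

- If $a>J$, take $w=0$.
- If $a\le J$ and $b\le a+1$, take $w_j=\theta_j\mathbf 1\{j\ge a\}$.
- If $a\le J$ and $b\ge a+2$, take $w_j=\theta_j$ for $j\ge b$, take $w_j=0$ for $j<b-1$, and set
$$
w_{b-1}=\frac{\sum_{j<b}\theta_j\phi_j(s_1)}{\phi_{b-1}(0)}.
$$

In the last case, agreement at $s_1$ follows from $\phi_{b-1}(s_1)=\phi_{b-1}(0)$. At all larger observed lags, the $\phi_j$ with $j<b$ vanish. In every case, $w\cdot\phi(0)\le\theta\cdot\phi(0)$.

The numerator of $w_{b-1}$ has at most $\min\{b,J\}-a+1$ nonzero terms, each at most $z\epsilon/4$. Its denominator is $\epsilon2^{b-1}/4$. Summing the remaining geometric series gives, in both cases with $a\le J$,

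$$
\|w\|_2^2\le6z^2(\min\{b,J\}-a+1)^2\,4^{-b}.
$$

A given pair $(a,b)$ has probability at most $\pi^22^{a+b}$ if $b\le M$, and at most $\pi2^a$ if $b=M+1$. Use $\sum_{l\ge0}(l+1)^22^{-l}=12$, together with $4^{-M-1}\le\epsilon^2$ and $2^J\epsilon^2\le\pi$. We obtain

$$
\mathbb E\|w\|_2^2\le72z^2\{\pi^2(J+1)+\pi2^J\epsilon^2\}\le144z^2\pi^2(J+1)\le10^{-3}/m.
$$

Now take $u_g=\theta-w_g$. Every $u_g\cdot\phi(0)$ is nonnegative. It equals $z\epsilon(J+1)/4$ when group $g$ is unobserved at all lags below $2^J\le K$. By (∗), Lemma 4 applies with $\Delta=z\epsilon(J+1)/24$, which is at least $c\rho_2(\epsilon)$. ∎

*Proof of Proposition 1(b).* The case $\epsilon=0$ is trivial, and Lemma 5 covers $0<\epsilon\le\sqrt\pi$. For larger $\epsilon$, use monotonicity and $\rho_2(\sqrt\pi)\ge\rho_0$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 2, since $n/d\ge n/(Dr)$. For the lower bound, it suffices to prove $L(\epsilon)\ge c\min\{\rho_0,\rho_j\}$ for each $j=1,2,3$. Theorem 1 treats $j=3$.

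For $j=2$, we may again assume $0<\epsilon\le\sqrt\pi$. If the hypothesis of Lemma 5 holds, we are done. Otherwise,

$$
\rho_2(\epsilon)\le\frac{C\epsilon\sqrt{J+1}}{\pi\sqrt m}\le\frac{C\epsilon}{m\pi^2}\le C\rho_3(\epsilon),
$$

and Theorem 1 applies.

For $j=1$, use Lemma 4 with the single function $\phi_0\equiv1/2$. Suppose first that $T\le1/(2\pi)$. Take $\theta=\min\{1,1/(32\sqrt{m\pi T})\}$. Set $u_g=\theta$ for groups that are never observed and $u_g=0$ for the others. Then $\mathbb E\sum_g(u_g-\theta)^2\le m\pi T\theta^2\le10^{-3}$. By (∗), we may take $\Delta=\theta/12\ge c\min\{1,\rho_1\}$.

Suppose instead that $T>1/(2\pi)$. The number $N$ of groups that are never observed has mean $\nu=m(1-\pi)^T$, and $\rho_1\le2\sqrt\nu/m$. If $\nu\le8D$, then (A.1) suffices.

If $\nu>8D$, Lemma 1 gives $\operatorname{Var}N\le(d/r)\nu\le D\nu$. Hence $N\ge\nu/2$ with probability at least $1/2$. Take $\theta=0$, with $u_g=1/(32\sqrt\nu)$ for groups that are never observed and zero otherwise. Lemma 4 applies with $\Delta=\sqrt\nu/(128m)\ge c\rho_1$. ∎

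### A.5 Proofs of the corollaries

*Proof of Corollary 1.* By Theorem 3, we need each of $\rho_1,\rho_2,\rho_3$ to be $o\{(m\pi)^{-1/2}\}$.

First, $m\pi\rho_1^2=(1-\pi)^T/K$ lies between $2^{-T}/T$ and $4/T$. It tends to zero exactly when $T\to\infty$.

Second, with $x=\epsilon^2/\pi$, the quantity $m\pi\rho_2^2$ lies between $x\log2$ and $x\log(2+1/x)$. It tends to zero exactly when $x\to0$.

Third, since $1/K\asymp1/T+\pi$,

$$
\sqrt{m\pi}\,\rho_3\asymp\frac{\epsilon+1/T}{\sqrt{m\pi^3}}+\frac1{\sqrt{m\pi}}.
$$

This gives the remaining two conditions. ∎

*Proof of Corollary 2.* Here $K\ge1/(4\pi)$, so $\rho_1\le2/\sqrt m$.

For (a), the conditions $\epsilon\ge\pi$ and $\kappa\ge1$ give $\rho_1+\rho_3(\epsilon)\le C\rho_2(\epsilon)$. Apply Theorem 3 and Proposition 1(b).

For (b), at $\epsilon=\sqrt{m\pi^3}$ we have $\rho_3(\epsilon)\ge(m\pi)^{-1/2}$. Theorem 1 gives $L(\epsilon)\ge c\sqrt{\pi/\kappa}$. On the other hand, $\rho_1\le2\sqrt\pi$ and $\rho_2(\epsilon)\le\sqrt{\pi\log(2+1/\kappa)}$. Proposition 1(a) completes the proof. ∎
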